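# The Price of Never Exploring in Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forced exploration achieves regret $O(d\sqrt T)$ in $d$-dimensional linear bandits with a smooth, curved action set. We determine what is lost when the exploration steps are removed altogether. A greedy policy plays the best action for its latest least-squares fit, and its only freedom is to decide when to refit. Under Gaussian noise of variance $\sigma^2$, we show that the best asymptotic regret of such a policy is $\Theta(\sigma d^{3/2}\sqrt T)$. The constants are absolute, there are no logarithmic factors, and the result holds for every smooth, positively curved action set with the origin in its interior. The upper bound is attained from almost every initialization by refitting when the accumulated prediction error crosses a growing threshold. This rule needs neither the noise level, the curvature nor the horizon. The lower bound holds for every horizon-free refitting rule at almost every parameter.

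## 1 INTRODUCTION

In a stochastic linear bandit, a learner picks actions from a set $\mathbb A\subset\mathbb R^d$ and observes noisy values of an unknown linear function. Its regret is the expected payoff it gives up, over $T$ rounds, by not knowing that function. Optimistic algorithms keep the regret within logarithmic factors of $d\sqrt T$ (Dani et al., 2008; Abbasi-Yadkori et al., 2011).

When $\mathbb A$ is smooth and curved, much simpler methods work. Abbasi-Yadkori, Antos and Szepesvári (2009) and Rusmevichientong and Tsitsiklis (2010) obtain problem dependent regret $O(d\sqrt T)$ by playing greedily outside a fixed schedule of forced exploration steps. On ellipsoids, Zhang et al. (2025) show that a method of this type attains the optimal order $\sigma d\sqrt T$ with absolute constants. The analysis of Abbasi-Yadkori et al. (2009) discards the data from the greedy steps, yet one of their experiments shows a large gain from keeping it. This raises the question that we answer here: how well can one do with the greedy steps alone?

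The classical results are negative. Greedy least squares can converge to a wrong action (Lai and Robbins, 1982; den Boer and Zwart, 2014), and Slivkins et al. (2025) find that such failure is typical of structured bandits. Near-optimal guarantees for greedy play usually rely on diverse contexts (Kannan et al., 2018; Bastani et al., 2021; Raghavan et al., 2023). For fixed curved sets, Abeille et al. (2025) show that Thompson sampling needs no variance inflation. Ben Yahmed et al. (2026) show that LinUCB works with any confidence width $\alpha>0$, but their bound diverges in the greedy limit $\alpha\to0$. Keskin and Zeevi (2018) counter incomplete learning by limiting the estimator's memory. Rare refitting has been used to save computation (Abbasi-Yadkori et al., 2011).

We use no bonus, no perturbation of the actions and no forgetting. In Section 2 we show that a suitable choice of refitting times gives regret $O(\sigma d^{3/2}\sqrt T)$. In Section 3 we show that no choice does better. Forced exploration is therefore unnecessary for the rate $\sqrt T$, and what it buys is a factor of order $\sqrt d$.

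## 2 THE PROBLEM AND THE ALGORITHM

Let $d\ge2$ and let $\mathbb A\subset\mathbb R^d$ be compact and convex. In round $t$ the learner plays $A_t\in\mathbb A$ and receives $Y_t=\theta_*^\top A_t+Z_t$. Let $h(\theta)=\max_{a\in\mathbb A}\theta^\top a$, let $a(\theta)$ be a maximizer, and put $a_*=a(\theta_*)$. The loss of an estimate and the regret are
$$\ell(\theta)=\theta_*^\top(a_*-a(\theta)),\qquad \mathcal R_T=\mathbb E\sum_{t\le T}\theta_*^\top(a_*-A_t).$$
We write $|x|$ for the Euclidean norm and $\|x\|_V^2=x^\top Vx$.

An *initialization* is a pair $(V_0,\theta_0)$ with $V_0$ symmetric and positive definite. It defines the ridge estimate
$$\hat\theta_t=\operatorname*{argmin}_\theta\ \|\theta-\theta_0\|_{V_0}^2+\sum_{s\le t}(Y_s-\theta^\top A_s)^2 .$$
A *greedy policy* starts with $a(\theta_0)$. After each round $t$ it either keeps its action or *refits*, which means switching to $a(\hat\theta_t)$. The decision may depend on the history and on independent randomness. As with the forced exploration algorithm of Abbasi-Yadkori et al. (2009), the horizon is not an input.

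Table 1 shows our policy, GRT (Greedy with Residual Triggers). Its update is recursive least squares, so $\theta_j$ is the ridge estimate from all the data of the first $j$ batches.

> Input: $(V_0,\theta_0)$ and any $\omega_0>0$. Let $\omega_j:=\omega_0e^{j/d}$.
>
> **for** $j:=1,2,\dots$ **do**
>
> 1. Let $a_j:=a(\theta_{j-1})$ and draw $\Theta_j$ uniformly from $[\omega_j,2\omega_j]$.
> 2. Play $a_j$ until the sum $S_j$ of the residuals $Y_t-\theta_{j-1}^\top a_j$ in this batch satisfies $|S_j|\ge\Theta_j$. Let $n_j$ be the number of rounds used.
> 3. Let $V_j:=V_{j-1}+n_ja_ja_j^\top$ and $\theta_j:=\theta_{j-1}+S_jV_j^{-1}a_j$.
>
> **end for**

Table 1: The GRT algorithm. Randomization affects only the refitting times.

### 2.1 UPPER BOUND

We make two assumptions.

**Assumption A1** The $Z_t$ are independent $N(0,\sigma^2)$ variables, with $\sigma>0$.

**Assumption A2** The origin is interior to $\mathbb A$. On $\mathbb R^d\setminus\{0\}$ the function $h$ is $C^3$, and $\nabla^2h(\theta)$ is positive definite on $\theta^\perp$.

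Assumption A2 holds for bounded sets $\{f\le0\}$ where $f$ is $C^4$, has a positive definite Hessian, and satisfies $f(0)<0$.

The idea behind the bound is that, near $\theta_*$ and in suitable coordinates,
$$a_{j+1}\approx(I+S_jV_j^{-1})a_j .$$
Like a step of inverse power iteration, this amplifies the directions in which $V_j$ is smaller than $|S_j|$. The actions thus turn towards poorly measured directions by themselves. The difficulty is that the component to be amplified may be extremely small, or zero.

**Theorem 2.1** *Let A1 and A2 hold, and fix $\theta_*\ne0$ and $\omega_0>0$. For Lebesgue almost every initialization, the regret of GRT satisfies*
$$\limsup_{T\to\infty}\mathcal R_T/\sqrt T\le C\sigma d^{3/2},$$
*where $C$ is an absolute constant.*

**Remark 2.2** Some initializations must be excluded. On the unit ball with $V_0=I$, every action is parallel to $\theta_0$. One arbitrarily small random perturbation of $(V_0,\theta_0)$, with a density, avoids the null set. The theorem is asymptotic: the length of the transient depends on the problem, and we have not tried to make $C$ small.

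### 2.2 PROOF OF THE UPPER BOUND

A volume argument first shows that $\lambda_{\min}(V_j)\ge\omega_j^{1-o(1)}$. This justifies the linear approximation above. We then use that approximation to improve the bound to order $\omega_j$, with no loss in $d$.

The letters $C,c$ denote positive absolute constants. The symbols $O(\cdot)$, $o(\cdot)$ and the phrase "for large $J$" may depend on the problem, including $d$, and on the inputs. A sequence is *negligible* if it is $O(e^{-AJ})$ for every $A$. The $k$th largest eigenvalue of $V$ is $\lambda^{(k)}(V)$.

#### 2.2.1 Preliminaries

Dividing the payoffs by $\sigma$, we may assume $\sigma=1$. Put $g=h\nabla h$ and $H=\nabla^2(h^2/2)$. By A2, $H$ is positive definite, $C^1$ and homogeneous of degree zero. Also $a=\nabla h$ and $g(\theta)=H(\theta)\theta$.

The algorithm is equivariant under linear changes of coordinates, so we may assume $H(\theta_*)=h(\theta_*)I$. Then $a_*=\theta_*$, and $\nabla^2h(\theta_*)$ is the orthogonal projection $P$ onto $a_*^\perp$. Fix an open ball $\mathcal O$ around $\theta_*$ on which $\|\nabla^2h-P\|\le0.1$. For $x=\theta_*+e$ and $x'$ in $\mathcal O$,
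$$|a(x)-a(x')|\le2|x-x'|,\qquad \ell(x)\le e^\top(a(x)-a_*)\le2|e|^2,\qquad |a(x)-x|=O(|a_*^\top e|+|e|^2).\tag{1}$$

Let $\sqrt{n_j}\,\xi_j$ be the sum of the noise in batch $j$. Define
$$e_j=\theta_j-\theta_*,\quad Q_j=\|e_j\|_{V_j}^2,\quad \lambda_j=\lambda_{\min}(V_j),\quad X_j=\frac{\omega_j}{\lambda_j},\quad D_j=\frac{\det V_j}{\det V_{j-1}}=1+n_j\|a_j\|^2_{V_{j-1}^{-1}}.$$
Then
$$S_j=\sqrt{n_j}\,\xi_j-n_ja_j^\top e_{j-1},\qquad |S_j|\le\sqrt{n_j}\big(|\xi_j|+\sqrt{D_jQ_{j-1}}\big).\tag{2}$$
Expanding $Q_j$ and using $V_j^{-1}a_j=V_{j-1}^{-1}a_j/D_j$ gives the standard least-squares relation
$$\|\theta_j-\theta_{j-1}\|^2_{V_{j-1}}\le\frac{S_j^2}{n_jD_j}=\xi_j^2+Q_{j-1}-Q_j.\tag{3}$$

Let $\bar V_j=V_j-V_0$, and let $N_j$ be the sum of $Z_tA_t$ over the first $j$ batches. Thus $V_je_j=V_0e_0+N_j$. The method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011) shows that, for every deterministic $\Lambda\succ0$,
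$$M_j(\Lambda):=\det(I+\Lambda^{-1}\bar V_j)^{-1/2}\exp\big(\tfrac12\|N_j\|^2_{(\Lambda+\bar V_j)^{-1}}\big)\quad\text{satisfies}\quad\mathbb EM_j(\Lambda)\le1.\tag{4}$$

The following facts about one batch are proved in Appendix A.

**Lemma 2.3** *Conditionally on the first $j-1$ batches:*

*(a) $\mathbb P(n_j>x(1+\omega_j^2))\le Ce^{-cx}$ for all $x>0$, and $\mathbb E\xi_j^2\le C$.*

*(b) The pair $(n_j,S_j)$ has a density on $\mathbb N\times\mathbb R$ that is at most $|S|/(\omega_jn^{3/2})$ at $(n,S)$.*

#### 2.2.2 A rough bound from volume growth

Let $G_J$ be the event that $X_J\le\exp(J^{4/5})$ and that, for all $j\le J$,
$$n_j\le J^2\omega_J^2,\qquad Q_j\le J^2,\qquad|\xi_j|\le J,\qquad|S_j|\le\Theta_j+J^2.\tag{5}$$
For large $J$, this event implies $\theta_J\in\mathcal O$.

**Proposition 2.4** *For almost every initialization, $\mathbb P(G_J^c)$ is negligible.*

*Proof.* Draw the initialization uniformly from a compact box in $\{V\succ0\}\times(\mathbb R^d\setminus\{0\})$. It suffices to prove negligibility in this model. Indeed, $\sum_Je^{AJ}\mathbb P(G_J^c\mid V_0,\theta_0)$ is then almost surely finite for every integer $A$, and countably many boxes cover the space. Below we discard events of negligible probability.

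*Step 1: the bounds (5).* The first bound follows from Lemma 2.3(a), and the second from (4) with $\Lambda=V_0$. By a union bound, the noise sum over any interval of length $n$ within the first $J^3\omega_J^2$ rounds is at most $J\sqrt n$ in absolute value. This gives the third bound. It also shows that each residual is $O(J)$, which gives the fourth. Consequently,
$$\prod_{j\le J}D_j=e^{O(J)},\qquad|\theta_j|=O(J),\qquad|S_j|\le2J\sqrt{n_jD_j},\qquad|S_j|\le J^3\omega_j.\tag{6}$$

*Step 2: the update map.* For $V\succ0$ and $\gamma\ne0$, let $F(x)=x+\gamma V^{-1}g(x)$. Let $\mu_k$ be the eigenvalues of $H(x)^{-1}V$, and put
$$r(x)=\min\Big(1,\min_k\frac{|\gamma+\mu_k|}{|\gamma|}\Big),\qquad\mathcal J(x)=|\det\nabla F(x)|=\prod_k|1+\gamma/\mu_k|.$$
Separating the cases $\mu_k\le2|\gamma|$ and $\mu_k>2|\gamma|$ gives
$$|1+\gamma/\mu_k|\ge\tfrac12r(x)\max(1,|\gamma|/\mu_k).\tag{7}$$

Suppose $x\ne x'$ and that the angle between them is less than $\delta r(x)$, where $\delta>0$ is small and depends only on $\mathbb A$. We have $V(F(x')-F(x))=(V+\gamma\bar H)(x'-x)$, where $\bar H$ is the average of $H$ on the segment. Since $\|H(x)^{-1/2}\bar HH(x)^{-1/2}-I\|<r(x)$, the matrix $V+\gamma\bar H$ is invertible. So $F(x)\ne F(x')$.

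Every point therefore has $O(2^{k(d-1)})$ preimages with $r>2^{-k}$, and the sum of $r^d$ over all its preimages is $O(1)$. The area formula gives, uniformly in $V$, $\gamma$ and $\varphi\ge0$,
$$\int\varphi(F(x))\,r(x)^d\mathcal J(x)\,dx\le O(1)\int\varphi.\tag{8}$$

The update of GRT is $\theta_j=F(\theta_{j-1})$ with $V=V_j$ and $\gamma=\gamma_j:=S_j/h(\theta_{j-1})$. Write $r_j$ and $\mathcal J_j$ for the corresponding values of $r$ and $\mathcal J$.

*Step 3: the $r_j$ are not too small.* Put $\varrho_j=\min(1,\min_k|S_j+h(\theta_{j-1})\mu_k|/\sqrt{n_j})$. The $\mu_k$ are determined by the past and by $n_j$. By Lemma 2.3(b), the conditional expectation of
$$\varrho_j^{-1/2}\,\mathbf 1\{|S_j|\le J^3\omega_j,\ n_j\le J^2\omega_J^2\}$$
is at most $1+4dJ^3\sum_{n\le J^2\omega_J^2}1/n=O(J^4)$. By Markov's inequality we may assume $\prod_{j\le J}\varrho_j\ge e^{-J^{3/2}}$. Since $r_j\ge\varrho_j/(2J\sqrt{D_j})$, we get $\prod_{j\le J}r_j\ge e^{-O(J^{3/2})}$.

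With $H=H(\theta_{j-1})$ we have $\theta_j=(I+\gamma_jV_j^{-1}H)\theta_{j-1}$, and this matrix is self-adjoint for the inner product defined by $H$. So (7) gives $|\theta_j|\ge r_j|\theta_{j-1}|/O(1)$. It follows that $|\log|\gamma_j||=O(J^{3/2})$.

*Step 4: volume.* Let
$$q(n,\gamma)=\frac1{n(1+\log^2n)\,|\gamma|(1+\log^2|\gamma|)},\qquad W_j=r_j^d\,\mathcal J_j\,q(n_j,\gamma_j)\,\frac{\omega_jn_j^{3/2}}{h(\theta_{j-1})|S_j|}.$$
The function $q$ has finite mass on $\mathbb N\times\mathbb R$. The last factor of $W_j$ is the reciprocal of the bound that Lemma 2.3(b) gives for the density of $(n_j,\gamma_j)$. Therefore, for $\varphi\ge0$,
$$\int\mathbb E\big[W_j\varphi(V_j,\theta_j)\mid V_{j-1}=V,\ \theta_{j-1}=x\big]\,dV\,dx\le O(1)\int\varphi.$$
To see this, fix $(n,\gamma,x)$ and translate $V$ by $n\,a(x)a(x)^\top$, then apply (8) in $x$, and finally integrate $q$.

Under (5), the state $(V_J,\theta_J)$ lies in a fixed set $\Omega$ of volume $e^{O(J)}$. The states form a Markov chain, so iterating gives $\mathbb E[\mathbf 1_\Omega(V_J,\theta_J)\prod_jW_j]\le e^{O(J)}$. We may thus assume $\prod_jW_j\le e^{J^{3/2}}$.

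On the other hand, $|\gamma_j|\ge\omega_j/O(J)$ and $\min_k\mu_k=O(\lambda_j)$. With (6), (7) and Step 3, this gives
$$W_j\ge J^{-O(1)}r_j^{2d}D_j^{-1/2}\max(1,X_j).$$
Hence $\prod_{j\le J}\max(1,X_j)\le e^{O(J^{3/2})}$. If $X_J>\exp(J^{4/5})$, then monotonicity of $\lambda_j$ makes at least $J^{4/5}$ of the factors exceed $\exp(J^{4/5}/2)$. This is impossible for large $J$. ∎

From now on we fix an initialization for which Proposition 2.4 holds.

#### 2.2.3 The spectrum and the estimation error

Let $\Lambda_j=\omega_jI+d^{-4}\omega_j^2a_*a_*^\top$. We track the elapsed time, the length of the action path, the uncertainty along $a_*$, and the noise:
$$\mathcal T_j=\frac1{d\omega_j^2}\sum_{l\le j}n_l\Big(\frac{\omega_j}{\omega_l}\Big)^{3/2},\qquad\mathcal L_j=\frac{\sqrt{\omega_j}}d\Big(|a_j-a_*|+\sum_{i<j}\Big(\frac{\omega_i}{\omega_j}\Big)^{3/4}|a_{i+1}-a_i|\Big),$$
$$\mathcal B_j=\frac{\omega_j}{d^2}\big(\|a_*\|_{V_j^{-1}}+n_j^{-1/2}\big),\qquad\mathcal E_j=\sum_{m\ge1}2^{-m}M_j(2^{-m}\Lambda_j).$$
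Put
$$U_j=2+X_j^4+\mathcal T_j+\mathcal L_j+\mathcal B_j+\mathcal E_j,\qquad u_j=\mathbb EU_j.$$
Our goal is to show that $\limsup u_j\le C$. By Lemma 2.3(a) and (4), $\mathbb E\mathcal T_j\le C+o(1)$ and $\mathbb E\mathcal E_j\le1$. The other terms are always at most $e^{O(j)}$, so each $u_j$ is finite.

**Lemma 2.5** *For large $j$:*

*(a) $\lambda^{(k)}(V_j)\le CU_j^3\omega_j(d/k)^3$ for $2\le k\le d$.*

*(b) $U_j^{-2}\Lambda_j\preceq V_j\preceq Cd^5U_j^3\Lambda_j$.*

*(c) $Q_j\le Cd\log U_j$ and $|e_j|^2\le CdU_j^{1/3}/\omega_j$.*

*Proof.* (a) Let $b=d\mathcal L_j/\sqrt{\omega_j}$ and split $[0,b]$ into $k\ge1$ equal intervals. Group the indices $l\le j$ by the interval that contains $\sum_{l\le i<j}(\omega_i/\omega_j)^{3/4}|a_{i+1}-a_i|$. Each $a_l$ is within $(\omega_j/\omega_l)^{3/4}b/k$ of the last action of its group.

Compress $\bar V_j$ to the orthogonal complement of these last actions. The trace of the compression is at most $d^3\omega_j\mathcal T_j\mathcal L_j^2/k^2$. By interlacing, $\lambda^{(2k)}(\bar V_j)\le U_j^3\omega_j(d/k)^3$ whenever $2k\le d$. Since $\|V_0\|\le\omega_j$ for large $j$, (a) follows.

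(b) We have $\Lambda_j\preceq(X_j+\mathcal B_j^2)V_j\preceq U_j^2V_j$. For the other direction, use
$$a_la_l^\top\preceq2a_*a_*^\top+2|a_l-a_*|^2I,\qquad|a_l-a_*|\le(\omega_j/\omega_l)^{3/4}b,\qquad\sum_{l\le j}n_l\le d\omega_j^2\mathcal T_j.$$

(c) Choose $m$ with $U_j^2\le2^m<2U_j^2$ and let $\Lambda=2^{-m}\Lambda_j$. Then $\Lambda\preceq V_j$ and $M_j(\Lambda)\le2U_j^3$. So
$$\|N_j\|^2_{V_j^{-1}}\le2\|N_j\|^2_{(\Lambda+\bar V_j)^{-1}}\le4\log(2U_j^3)+2\log\det(I+\Lambda^{-1}\bar V_j).$$
By (b), the largest eigenvalue of $\Lambda^{-1}\bar V_j$ is at most $Cd^5U_j^5$. By (a), the $k$th is at most $CU_j^5(d/k)^3$ for $k\ge2$. As $\sum_k\log(d/k)\le d$, the right side is at most $Cd\log U_j$.

The initial term satisfies $\|V_0e_0\|^2_{V_j^{-1}}\le\min(Q_0,|V_0e_0|^2X_j/\omega_j)$, which is at most $1+\log U_j$ for large $j$. This bounds $Q_j$. Finally, $|e_j|^2\le X_jQ_j/\omega_j$ and $X_j\le U_j^{1/4}$. ∎

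#### 2.2.4 Hidden directions

We measure how strongly an action $a$ is coupled to a direction $y$ by the controllability Gramian of linear systems theory:
$$[y]_{V,a}^2=\int_0^\infty(y^\top e^{-tV}a)^2dt=\frac1{2\pi}\int_{\mathbb R}|y^\top(V+\mathrm iw)^{-1}a|^2dw\ \le\ |y|^2\|a\|^2_{V^{-1}}.$$
The next lemma says that weak coupling persists when a batch is undone, and that a batch hardly changes how $V$ acts on a weakly coupled direction.

**Lemma 2.6** *Let $V\succ0$, $n\ge0$ and $V'=V+naa^\top$.*

*(a) For $s\ge0$,*
$$[V(V+s)^{-1}y]_{V,a}\le\frac{\det(V'+s)}{\det(V+s)}\,[y]_{V',a}.$$

*(b) If $\varphi$ is rational and $|\varphi|\le1$ on the closed right half-plane, then*
$$|\varphi(V)y-\varphi(V')y|\le n\|a\|_{V^{-1}}[y]_{V',a}.$$

*Proof.* (a) Let $f(t)=y^\top e^{-tV}a\,\mathbf 1\{t\ge0\}$. By the Sherman–Morrison formula, its Fourier transform is
$$\hat f(w)=\big(1+na^\top(V+\mathrm iw)^{-1}a\big)\,y^\top(V'+\mathrm iw)^{-1}a.$$
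For $t\ge0$,
$$y^\top V(V+s)^{-1}e^{-tV}a=f(t)-s\int_0^\infty e^{-su}f(t+u)\,du.$$
As a function on all of $\mathbb R$, the right side has Fourier transform $\frac{-\mathrm iw}{s-\mathrm iw}\hat f(w)$. For $\mu>0$, Cauchy–Schwarz gives $|s-\mathrm iw|\,|\mu+\mathrm iw|\ge|w|(\mu+s)$. Hence
$$\frac{|w|}{|s-\mathrm iw|}\,\big|1+na^\top(V+\mathrm iw)^{-1}a\big|\le1+na^\top(V+s)^{-1}a=\frac{\det(V'+s)}{\det(V+s)}.$$
Plancherel's theorem gives (a).

(b) Cauchy's formula and the resolvent identity give
$$\varphi(V)y-\varphi(V')y=\frac n{2\pi}\int\varphi(-\mathrm iw)\,(V+\mathrm iw)^{-1}a\ a^\top(V'+\mathrm iw)^{-1}y\,dw.$$
Apply Cauchy–Schwarz, using $\frac1{2\pi}\int|(V+\mathrm iw)^{-1}a|^2dw=\frac12\|a\|^2_{V^{-1}}$. ∎

We now come to the main estimate. A direction that stays poorly measured despite repeated amplification must have been very weakly coupled. Going backwards in time, it must then have stayed at the same level of the spectrum for a long time. But sufficiently far back, the spectrum has no eigenvalue at that level.

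**Proposition 2.7** *There is an absolute constant $L_0$ such that, for large $J$ and all integers $L\in[L_0,J^{4/5}]$,*
$$\mathbb P\big(G_J\cap\{X_J>e^L\}\big)\le Ce^{-5L}\max_{J/2\le i\le J}u_i.$$

*Proof.* Let $\kappa\ge100$ be an absolute integer, to be fixed at the end. The constants $C$ below do not depend on $\kappa$, and $L_0$ is large in terms of $\kappa$. Put
$$R=\kappa dL,\qquad i_0=J-Rd,\qquad\mathcal I=\{i_0,\dots,J\}.$$
Then $R=o(J)$ uniformly in $L$, and $|\mathcal I|\le e^{dL}$. On $G_J$ we have $\omega_i\le|S_i|\le3\omega_i$ for $i\in\mathcal I$.

*Step 1: typical events.* Consider the following conditions.

1. $U_{J-rd}\le e^{5L+r/100}$ for $r=0,\dots,R$.
2. $U_i\le e^{10dL}$ for all $i\in\mathcal I$.
3. $|\mu+S_i|\ge e^{-20dL}\omega_i$ for all $i\in\mathcal I$ and all eigenvalues $\mu$ of $V_i$.
4. $\Gamma_i:=\prod_{l\in\mathcal I\setminus\{i\}}\tanh\big(\frac18|\log(\Theta_i/\Theta_l)|\big)\ge e^{-20dL}$ for all $i\in\mathcal I$.

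By Markov's inequality, conditions 1 and 2 fail with probability at most $Ce^{-5L}\max_{i\in\mathcal I}u_i$.

Condition 2 implies $n_i\ge\omega_i^2d^{-4}e^{-20dL}$. Sum Lemma 2.3(b) over these values of $n$, noting that $V_i$ is determined by the past and $n_i$. The probability that $G_J$ and condition 2 hold but condition 3 fails is then at most $C|\mathcal I|d^3e^{-10dL}\le e^{-5L}$.

Given $\Theta_i$, the factors of $\Gamma_i^{-1/2}$ are independent. The $l$th has mean at most $1+Ce^{-|l-i|/(4d)}$, because $\log\Theta_l$ has density at most 2 and lies within $\log2$ of $\log\omega_l$. Hence $\mathbb E\Gamma_i^{-1/2}\le e^{Cd}$, and condition 4 fails with probability at most $e^{-5L}$.

It remains to derive a contradiction from $G_J$, conditions 1–4 and $X_J>e^L$.

*Step 2: first consequences.* By Lemma 2.5(b) and condition 2,
$$V_J\preceq e^{CR}V_{i_0},\qquad\lambda^{(1)}(V_{i_0})\ge\omega_J^{2-o(1)}.\tag{9}$$
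For $i_0<l\le J$, the number $D_l$ is the largest eigenvalue of $V_{l-1}^{-1}V_l$, so $D_l\le e^{CR}$. The definitions of $\mathcal T_l$ and $\mathcal B_J$ now give
$$n_l\|a_l\|_{V_{l-1}^{-1}}\le\sqrt{n_lD_l}\le e^{CR}\omega_J,\qquad n_J^{-1/2}\le e^{CR}/\omega_J.\tag{10}$$

The update rule can be written as
$$a_{l+1}=(I+S_lV_l^{-1})a_l+\varepsilon_l,\qquad\varepsilon_l=(a_{l+1}-\theta_l)-(a_l-\theta_{l-1}).\tag{11}$$
For $l\in\mathcal I$, condition 2 and $Q_l\le J^2$ give $|a_*^\top e_l|+|e_l|^2\le\omega_J^{-1+o(1)}$. By (1), $\|\varepsilon_l\|_{V_l^{-1}}\le\omega_J^{-3/2+o(1)}$ for $i_0<l<J$.

*Step 3: amplification.* Let $j=J-\lfloor L/2\rfloor d$ and $\nu=\omega_Je^{-2L}$. Condition 1 gives $\lambda_j\ge\nu$. Define
$$\phi_l(\mu)=\frac{\mu+S_l}{\mu+s_l},\qquad s_l=\begin{cases}0,&j<l<J,\\ 3\max(\omega_l,\sqrt{\omega_l\nu}),&i_0\le l\le j.\end{cases}$$
For $l\le j$ we have $s_l\ge|S_l|$, so $|\phi_l|\le1$ on the right half-plane. Let $y_{J-1}$ be an eigenvector of $V_J$ for $\lambda_J$, and put $y_{l-1}=\phi_l(V_l)y_l$ for $i_0<l<J$.

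For $j<l<J$ we have $|S_l|\ge e^{L/2}\lambda_J\ge2\lambda_J$. Checking the two signs of $S_l$ shows that
$$(\mu-\lambda_J)\big(\phi_l(\mu)^2-\phi_l(\lambda_J)^2\big)\le0\quad\text{for all }\mu>0.$$
Since $V_{l-1}\preceq V_l$, it follows that
$$y_{l-1}^\top(V_{l-1}-\lambda_J)y_{l-1}\le\phi_l(\lambda_J)^2\,y_l^\top(V_l-\lambda_J)y_l.$$
By induction, $y_l^\top V_ly_l\le\lambda_J|y_l|^2$ for $j\le l<J$. So at least half of $|y_l|^2$ lies on eigenvalues of $V_l$ that are at most $2\lambda_J$. For $l>j$ this gives
$$|y_{l-1}|\ge2^{-1/2}(e^{L/2}/2-1)|y_l|\ge e^{L/3}|y_l|.$$
Normalize so that $|y_j|=1$. Then every $|y_l|$ is at most 1, and $|y_{J-1}|\le e^{-dL^2/9}$.

*Step 4: the coupling stays weak.* Let $\beta_l=[y_{l-1}]_{V_l,a_l}$. By (11), $\phi_l(V_l)a_l=V_l(V_l+s_l)^{-1}(a_{l+1}-\varepsilon_l)$. Lemma 2.6(a) therefore gives, for $i_0<l<J$,
$$\beta_l\le\frac{\det(V_{l+1}+s_l)}{\det(V_l+s_l)}\,\beta_{l+1}+\|\varepsilon_l\|_{V_l^{-1}}.\tag{12}$$
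Also $\beta_J\le e^{-dL^2/9}n_J^{-1/2}$.

We claim that the product of the determinant ratios over $i_0\le l<J$ is at most $e^{CR}$. Each ratio is at least 1 and decreases in $s_l$. By (9), the largest eigenvalues contribute at most $e^{CR}$ in total, so we need only consider the other $d-1$.

For $l\ge J-100Ld$, replace $s_l$ by 0 and telescope. By Lemma 2.5(a) and condition 1, the contribution is at most
$$\prod_{k\ge2}\frac{\lambda^{(k)}(V_J)}{\lambda_{J-100Ld}}\le\prod_{k\ge2}e^{CL}(d/k)^3\le e^{CdL}.$$
For $J-(r+1)d\le l<J-rd$ with $100L\le r<R$, replace $s_l$ by its lower bound $s=\omega_Je^{-r/2-L}$ and telescope. Here $U_{J-rd}^3\,\omega_{J-rd}/s\le e^{16L-0.47r}\le e^{-0.3r}$. The logarithm of the contribution is at most
$$\sum_{k\ge2}\log\big(1+Ce^{-0.3r}(d/k)^3\big)\le d\int_0^\infty\log\big(1+Ce^{-0.3r}x^{-3}\big)dx\le Cde^{-r/10}.$$
These terms sum to at most $Cd$, which proves the claim.

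Combining (10) and (12), we obtain
$$\tau:=\sum_{l=i_0+1}^{j}n_l\|a_l\|_{V_{l-1}^{-1}}\beta_l\le e^{CR}\big(e^{-dL^2/9}+\omega_J^{-1/2+o(1)}\big)\le e^{-R}.\tag{13}$$

*Step 5: the contradiction.* By Step 3, $y_j$ has a component of size at least $(2d)^{-1/2}$ along an eigenvector of $V_j$ with eigenvalue $\mu_*\in[\nu,2\lambda_J]$. Choose $i\in(i_0,j]$ to minimize $|\log(\mu_*/|S_i|)|$. Let $\psi(\mu)=\nu\mu/(\mu+\nu)^2$, and define
$$v_l=\Big(\psi\prod_{i_0<p\le l,\ p\ne i}\phi_p\Big)(V_l)\,y_l,\qquad i_0\le l\le j.$$
For $l\ne i$, the difference $v_l-v_{l-1}$ has the form $\varphi(V_l)y_{l-1}-\varphi(V_{l-1})y_{l-1}$ with $|\varphi|\le1$ on the right half-plane. The same is true of $\phi_i(V_i)v_i-v_{i-1}$. Lemma 2.6(b) gives
$$|v_j-v_i|\le\tau,\qquad|\phi_i(V_i)v_i-v_{i_0}|\le\tau.\tag{14}$$
We estimate $v_j$, $\phi_i(V_i)$ and $v_{i_0}$ in turn.

By condition 4, $|\log(\Theta_i/\Theta_p)|\ge e^{-20dL}$ for $p\ne i$. For large $J$ this far exceeds the overshoots $\log(|S_l|/\Theta_l)\le J^2/\omega_{i_0}$. The choice of $i$ thus gives
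$$|\log(\mu_*/|S_p|)|\ge\tfrac12\big|\log|S_i/S_p|\big|\ge\tfrac14|\log(\Theta_i/\Theta_p)|.$$
Since $|x-x'|/(x+x')=\tanh(\frac12|\log(x/x')|)$ for positive $x,x'$, we get, with $p$ ranging over $(i_0,j]$,
$$\prod_{p\ne i}\frac{|\mu_*+S_p|}{\mu_*+|S_p|}\ge\Gamma_i\ge e^{-20dL}.$$
The ratio $(\mu_*+|S_p|)/(\mu_*+s_p)$ is at least $1/3$ for the at most $2dL$ indices with $\omega_p\ge\nu$. For the others it is at least $\exp(-3\sqrt{\omega_p/\nu})$, and the sum of $\sqrt{\omega_p/\nu}$ over them is at most $2d$. Finally, $\psi(\mu_*)\ge e^{-L}/8$. Hence $|v_j|\ge e^{-CdL}$.

Next, the index $p=J-2dL$ has $|S_p|\in[\nu,3\nu]$. Comparing it with $i$ shows that $|S_i|\ge\nu/3$, so $s_i\le9\omega_i$. By condition 3,
$$\|\phi_i(V_i)^{-1}\|\le1+2s_ie^{20dL}/\omega_i\le e^{CdL}.$$

Lastly, Lemma 2.5(a) and condition 1 give $\lambda^{(2)}(V_{i_0})/\nu\le Cd^3e^{17L-0.97R}\le e^{-R/2}$. By (9), also $\nu/\lambda^{(1)}(V_{i_0})\le e^{-R/2}$. Since $\psi(\mu)\le\min(\mu/\nu,\nu/\mu)$, we get $|v_{i_0}|\le e^{-R/2}$.

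Inserting these three bounds into (14) and using (13) yields $e^{-CdL}\le3e^{-\kappa dL/2}$. This is false when $\kappa$ is a large enough absolute constant. ∎

#### 2.2.5 Proof of Theorem 2.1

We first bound the remaining terms of $u_J$. Sum Proposition 2.7 over $L\ge L_1$ with weights $e^{4L+4}$, where $L_1\ge L_0$ is a large absolute constant. Since $G_J^c$ contributes $o(1)$,
$$\mathbb EX_J^4\le e^{4L_1}+\tfrac14\max_{J/2\le i\le J}u_i+o(1).$$

For $\mathcal B_J$, note that $\omega_J\le|S_J|$ and (2) imply
$$\omega_J/\sqrt{n_J}\le|\xi_J|+\big(\omega_J|a_J^\top e_{J-1}|\big)^{1/2}.$$
On $G_{J-1}$, (1) gives
$$|a_J^\top e_{J-1}|\le\|a_*\|_{V_{J-1}^{-1}}\sqrt{Q_{J-1}}+2|e_{J-1}|^2,\qquad\|a_*\|_{V_J^{-1}}\le n_J^{-1/2}+2|e_{J-1}|/\sqrt{\lambda_{J-1}}.$$
By Lemma 2.5(c), $\mathcal B_J\le C(|\xi_J|+U_{J-1}^{3/4})$ on this event. The first term of $\mathcal L_J$ is at most $CU_{J-1}^{3/4}$ there as well.

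For the sum in $\mathcal L_J$, let $w_i=(\omega_i/\omega_J)^{1/4}$, so that $\sum_{i<J}w_i\le4d$. For large $i$, on $G_{i-1}\cap G_i$, the $i$th term is at most
$$\frac Cd\,w_i\sqrt{X_{i-1}}\,\|\theta_i-\theta_{i-1}\|_{V_{i-1}}\le\frac Cd\,w_i\big(X_{i-1}+\xi_i^2+Q_{i-1}-Q_i\big),$$
by (1) and (3). The early indices and the complementary events contribute $o(1)$ in expectation. Summation by parts gives
$$\sum_{i<J}w_i(Q_{i-1}-Q_i)\le o(1)+\frac1d\sum_{i<J}w_iQ_i,$$
and $Q_i\le CdU_i^{1/4}$ for large $i$. Altogether,
$$u_J\le C+\tfrac14\max_{J/2\le i\le J}u_i+Cu_{J-1}^{3/4}+\frac Cd\sum_{i<J}w_iu_i^{1/4}+o(1).$$
At an index where $u_J=\max_{i\le J}u_i$, this gives $u_J\le C+u_J/4+Cu_J^{3/4}+o(1)$. So $(u_J)$ is bounded. Its upper limit $u$ then satisfies $u\le C+u/4+Cu^{3/4}$, whence $u\le C$.

Let $\ell_i=\ell(\theta_{i-1})$ be the loss per round in batch $i$. By (1), Lemma 2.5(c) and Proposition 2.4, $\mathbb E\ell_i^3\le C(d/\omega_i)^3$ for large $i$. Given a large $T$, choose $J$ with $\sqrt{T/d}\le\omega_J\le2\sqrt{T/d}$, and put $b=d/\omega_J$. For $i>J$ use $\ell_i\le b+\ell_i^3/b^2$. With Lemma 2.3(a), we obtain
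$$\mathcal R_T\le\sum_{i\le J}\mathbb E[n_i\ell_i]+Tb+\sum_{i>J}\frac{\mathbb E[n_i\ell_i^3]}{b^2}\le O(1)+Cd^2\omega_J+\frac{Td}{\omega_J}\le O(1)+Cd^{3/2}\sqrt T.$$
Restoring the scale of the payoffs multiplies this by $\sigma$. ∎

## 3 LOWER BOUND

Under a Gaussian prior the ridge estimates form a martingale. Its path, and hence every greedy action, lies close to the span of a few of its points. A greedy policy therefore learns little in most directions, compared with the regret that it pays.

**Theorem 3.1** *Let A1 and A2 hold. For every initialization and every greedy policy,*
$$\limsup_{T\to\infty}\mathcal R_T/\sqrt T\ge c\,\sigma d^{3/2}$$
*for Lebesgue almost every $\theta_*$, where $c>0$ is an absolute constant.*

*Proof.* Let $\sigma=1$. Suppose that the upper limit is less than $\rho$ on a set of positive measure. We show that $\rho\ge cd^{3/2}$.

There are $T_0$ and a set $B$ of positive measure such that $\mathcal R_T\le\rho\sqrt T$ for all $T\ge T_0$ and $\theta_*\in B$. Let $\bar\theta\ne0$ be a density point of $B$. Choose the coordinates and the ball $\mathcal O$ of Section 2.2.1 at $\bar\theta$. Shrink $B$ so that $B\subset\mathcal O$ and $|a(\theta)-\bar\theta|<|\bar\theta|/10$ on $B$.

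Draw $\theta_*$ from $N(\theta_0,V_0^{-1})$. Let $E=\{\theta_*\in B\}$ and $p=\mathbb P(E)>0$. Given the history $\mathcal F_t$, the law of $\theta_*$ is $N(\hat\theta_t,\Sigma_t)$, where $\Sigma_t^{-1}=V_0+\sum_{s\le t}A_sA_s^\top$. Write $\Delta_\theta(b)=h(\theta)-\theta^\top b$, and let $\bar A_t$ be the average of the first $t$ actions. For $t\ge T_0$,
$$\mathbb E[\mathbf 1_E\Delta_{\theta_*}(\bar A_t)]\le\rho p/\sqrt t,\qquad\bar A_t^\top\Sigma_t\bar A_t\le1/t.\tag{15}$$

*Step 1: consistency.* Apply the first bound of (15) along powers of two. Since $t\Delta_{\theta_*}(\bar A_t)$ is nondecreasing, $\bar A_t\to a(\theta_*)$ almost surely on $E$. The martingale $\hat\theta_t$ converges, and the second bound gives $\bar A_t^\top\hat\theta_t\to h(\theta_*)$ on $E$. The map $g=ha$ is injective, being the gradient of a strictly convex function. So on $E$, $\theta_*$ equals an $\mathcal F_\infty$-measurable vector.

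The limiting posterior is Gaussian, and it can have an atom only if it is a point mass. Hence $\hat\theta_t\to\theta_*$ and $\mathbb P(E\mid\mathcal F_t)\to1$ on $E$. Also $A_t\to a(\theta_*)$ on $E$. This is clear if there are infinitely many refits, and otherwise $A_t$ eventually equals $\lim\bar A_t$. In particular, almost surely on $E$, the event
$$E_t=\big\{\mathbb P(E\mid\mathcal F_t)\ge0.99,\ |\bar A_t-\bar\theta|\le|\bar\theta|/10\big\}\in\mathcal F_t$$
holds for all large $t$.

*Step 2: small regret implies small posterior variance.* Let $\theta,\theta'$ be independent draws from the posterior at time $t$, and let $v=\theta-\theta'$. On $E_t$, if both lie in $B$, then
$$\Delta_\theta(\bar A_t)+\Delta_{\theta'}(\bar A_t)\ge h(\theta)+h(\theta')-2h\Big(\frac{\theta+\theta'}2\Big)\ge\frac{|Pv|^2-0.1|v|^2}4\ge\frac{|v|^2}5-\frac{(\bar A_t^\top v)^2}{|\bar\theta|^2}.$$
Conditionally on $\mathcal F_t$, we have $\mathbb E|v|^2=2\operatorname{tr}\Sigma_t$ and $\mathbb E|v|^4\le3(\mathbb E|v|^2)^2$. Both draws lie in $B$ with probability at least $0.98$. By Cauchy–Schwarz, this event carries at least three quarters of $\mathbb E|v|^2$. So (15) gives, for large $t$,
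$$\mathbb E[\mathbf 1_{E_t}\operatorname{tr}\Sigma_t]\le7\rho p/\sqrt t.\tag{16}$$

*Step 3: the actions stay close to a subspace.* Let $k=\lfloor(d+1)/3\rfloor\ge d/4$. For a large integer $M$, put
$$s_i=Mi^4,\qquad T=s_k,\qquad\delta_i=s_{i+1}-s_i,\qquad m_i=\max_{s_i\le t\le s_{i+1}}|\hat\theta_t-\hat\theta_{s_i}|^2.$$
Let $E^i=E_{s_1}\cap\dots\cap E_{s_i}$ and $f_i=\mathbb E[\mathbf 1_{E^i}\operatorname{tr}\Sigma_{s_i}]$. Doob's inequality and the decomposition of conditional variance give
$$\mathbb E[\mathbf 1_{E^i}m_i]\le4\,\mathbb E\big[\mathbf 1_{E^i}(\operatorname{tr}\Sigma_{s_i}-\operatorname{tr}\Sigma_{s_{i+1}})\big]\le4(f_i-f_{i+1}).$$
We have $\delta_1=15M$ and $\delta_i-\delta_{i-1}\le15Mi^2$. By (16), $f_i\le7\rho p/(i^2\sqrt M)$. Summation by parts shows that
$$W:=\sum_{t\le M}\Delta_{\theta_*}(A_t)+\sum_{1\le i<k}\delta_im_i\quad\text{satisfies}\quad\mathbb E[\mathbf 1_{E\cap E^k}W]\le Ck\rho p\sqrt M.\tag{17}$$

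Let $\mathcal S$ be the span of $a_*$ and of the vectors $A_{s_i}$ and $a(\hat\theta_{s_i})$ for $1\le i<k$. Its codimension is at least $k$.

For $s_i<t\le s_{i+1}$, a greedy policy plays either $A_{s_i}$ or $a(\hat\theta_u)$ for some $u\in[s_i,s_{i+1}]$. When these estimates lie in $\mathcal O$, (1) gives $\operatorname{dist}(A_t,\mathcal S)^2\le4m_i$.

For $t\le M$, let $v=A_t-a_*$ and $x=\theta_*+v/2$. On $E$ we have $x\in\mathcal O$ for all but finitely many $t$. In that case $x^\top A_t\le h(x)\le x^\top a_*+1.1|v|^2/8$, so $|v|^2\le3\Delta_{\theta_*}(A_t)$.

Let $M\to\infty$, so that $\mathbb P(E\cap E^k)\to p$. By Step 1, (17) and Markov's inequality, there is for large $M$ a subset of $E_T$ of probability at least $p/2$ on which
$$\operatorname{tr}V_0+\sum_{t\le T}\operatorname{dist}(A_t,\mathcal S)^2\le Ck\rho\sqrt M.$$
On this subset, take orthonormal vectors $z_1,\dots,z_k\perp\mathcal S$. Then
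$$\operatorname{tr}\Sigma_T\ge\frac{k^2}{\sum_lz_l^\top\Sigma_T^{-1}z_l}\ge\frac k{C\rho\sqrt M}.$$
Compare this with (16) at $T=Mk^4$. We obtain $k/(C\rho)\le\rho/k^2$, that is, $\rho\ge cd^{3/2}$. ∎

**Remark 3.2** By Fubini's theorem and Theorems 2.1 and 3.1, for almost every initialization and almost every parameter, $\limsup\mathcal R_T/\sqrt T$ for GRT lies between $c\sigma d^{3/2}$ and $C\sigma d^{3/2}$. The lower bound uses the regret at several horizons, and it uses the fact that a refit moves to the current estimate. It does not cover rules tuned to a single known horizon, or policies that return to abandoned estimates.

## A PROOF OF LEMMA 2.3

We drop the index $j$. Given the past, the partial sums of the residuals form a random walk $W_l=\Xi_l+l\beta$. Here $\Xi_l$ is a sum of $l$ standard Gaussian variables and $\beta$ is a fixed drift.

(a) Let $k=\lceil\min(\omega^2,\omega/|\beta|)\rceil$. A block of $4k$ increments has either standard deviation at least $2\omega$ or mean of absolute value at least $4\omega$. With probability at least $c$, its sum has absolute value at least $4\omega$, which forces the batch to end. So $n/k$ has an exponential tail, and $\mathbb En\le Ck$. This gives the first claim.

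On $\{n\ge k/2\}$ we have $\xi^2\le2\Xi_n^2/k$. By Wald's identity, this has expectation at most $C$. If $n<k/2$, then $\omega>1$ and $n|\beta|\le\omega/2$, so $|\Xi_n|\ge\omega/2$. Hence
$$\xi^2\le4\omega^{-2}\max_{l\le k}\Xi_l^4/l.$$
By Doob's inequality on dyadic blocks, the maximum has expectation at most $Ck\le C\omega^2$.

(b) Integrating over the threshold gives, for each $m\ge1$ and each Borel set $B\subset(0,\infty)$,
$$\mathbb P(n=m,\ S\in B)\le\omega^{-1}\,\mathbb E\Big[\mathbf 1_B(W_m)\big(W_m-\max_{0\le l<m}W_l\big)^+\Big].$$
We use a cyclic shift argument in the manner of Spitzer (1956). Suppose $W_m>0$, and extend the $m$ increments periodically in both directions. The running maximum of the extended walk rises by $W_m$ in each period. Its $m$ increments within a period are the values of $(W_m-\max_{0\le l<m}W_l)^+$ at the $m$ cyclic shifts of the original increments.

By exchangeability, the right side above equals $\mathbb E[\mathbf 1_B(W_m)W_m]/(\omega m)$. The density of $W_m$ is at most $m^{-1/2}$, which proves the bound for positive $S$. For negative $S$, apply the same argument to $-W$. ∎
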